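# Proper Composite Losses: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the theorem of Williamson, Vernet and Reid on when a multiclass loss has a proper composite representation. We prove its strictly proper half by one short chain of equivalences, which needs no continuity and also yields uniqueness. This half requires the loss to be injective, as the original proof assumes but the printed statement does not. The non-strict half is false in both directions, and we replace it by an exact characterisation. We also give a direct proof, at full strength, of the same paper's result that extremal proper losses are dense when there are more than two classes.

**Keywords:** Proper losses, Multiclass losses, Link functions, Admissibility, Extremal losses

## 1. Introduction

A loss determines which predictions are best for which class probabilities. A proper composite representation labels each prediction, bijectively, by a probability for which it is best. Whether such a representation exists is therefore a question about one relation between probabilities and predictions.

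Williamson, Vernet and Reid (2016), henceforth WVR, answer this question in their Proposition 18, which we take to be their main theorem. For a continuous loss $\ell\colon\mathcal V\to\mathbb R^n_+$ it makes two claims, whose terms are defined in §2.

- **(P)** A proper composite representation exists exactly when $\ell(\mathcal V)$ is $\Delta^n$-smooth.
- **(S)** A strictly proper one exists exactly when $\ell(\mathcal V)$ is both $\Delta^n$-smooth and $\Delta^n$-strictly convex.

*The theorem cannot be proved as printed.* Both implications in (P) are false. Claim (S) needs $\ell$ to be injective, which WVR invoke in their Appendix B.7. We prove (S) for arbitrary losses, with injectivity as part of the necessary and sufficient condition. We then prove a correct replacement for (P) under the same definitions.

The other headline result of WVR, their Proposition 34, is the obstruction to a simple integral representation of multiclass proper losses. It is correct, and we prove it without the density theorem from which they derive it.

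### 1.1 Previous Work

Reid and Williamson (2010) studied binary composite losses, and Vernet et al. (2011) gave an early version of the multiclass theory. It is well known that selecting an optimal prediction for each probability produces a proper loss (Grünwald and Dawid, 2004; WVR, Proposition 5).

The closest precedent for our proof of (S) is Mey and Loog (2019, Lemmas 1 and 2). They describe binary links through sets of minimisers, as in (1) below, and also allow many-to-one inverse links. Mhammedi and Williamson (2018, Theorem 5) show that a closed admissible loss with differentiable Bayes risk is nearly a reparametrised proper loss, which is close to the "if" part of our Proposition 6. Cranko et al. (2019) treat general outcome spaces. We know of no earlier correction of (P).

Density of extremal convex functions is due to Johansen (1974) in the plane and Bronshtein (1978) in general, both using polyhedral approximations. The triangle argument in our Lemma 9 is the classical proof that simplicial polytopes are indecomposable (Gale, 1954; Shephard, 1963). Lahr and Niemeyer (2024) use indecomposability for a similar purpose in mechanism design. We add a choice of polytope that makes the loss fair and lets this argument run without a separate analysis at the boundary of the simplex.

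| Result | WVR | Present paper | Ref. |
|---|---|---|---|
| Strictly proper case | Separate implications; uniqueness via Bayes risks | One chain of equivalences, including uniqueness | §3.1 |
| Proper case | Smoothness criterion | Counterexamples and an exact criterion | §3.2, §3.3 |
| Density of extremal losses | Bronshtein's theorem and two transfer lemmas | Direct construction | §5 |

Table 1: The arguments of WVR and those given here.

### 1.2 Outline

Notation is fixed in §2. The main proof and the correction are in §3, and their consequences for continuous losses are in §4. Extremal losses are treated in §5, which is independent of §3 and §4. No result of WVR is used in any proof.

## 2. Formal Setup

Let $n\ge2$, let $\Delta^n\subset\mathbb R^n$ be the probability simplex with vertices $e_1,\dots,e_n$, and write $p'\cdot x$ for the inner product. Inequalities between vectors are coordinatewise.

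A *loss* is a map $\ell\colon\mathcal V\to\mathbb R^n_+$ on a nonempty set. Its *Bayes risk* is $\underline L(p):=\inf_v p'\cdot\ell(v)$. We call $v$ *optimal for* $p$ if it attains this infimum, and put

$$A(p):=\{v\in\mathcal V: v\text{ is optimal for }p\},\qquad N(v):=\{p\in\Delta^n: v\text{ is optimal for }p\}.$$

A loss $\lambda$ on $\Delta^n$ is *proper* if each $p$ minimises $q\mapsto p'\cdot\lambda(q)$, and *strictly proper* if $p$ is always the only minimiser. A *(strictly) proper composite representation* of $\ell$ is a factorisation $\ell=\lambda\circ\psi^{-1}$ in which $\lambda$ is (strictly) proper and the *link* $\psi\colon\Delta^n\to\mathcal V$ is a bijection.

A hyperplane with normal $p$ supports $\ell(\mathcal V)$ from below at $\ell(v)$ exactly when $v$ is optimal for $p$. Definition 14 of WVR thus takes the following form.

**Definition 1** *The image $\ell(\mathcal V)$ is $\Delta^n$-smooth if every $N(v)$ is a singleton. It is $\Delta^n$-strictly convex if every $\ell(A(p))$ is a singleton.*

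The wording in WVR also permits support from above, but their proofs use support from below. If both were allowed, even binary square loss would fail both conditions.

## 3. The Proper Composite Representation: Existence and Uniqueness

### 3.1 The Strictly Proper Case

**Proposition 2** *A loss $\ell$ has a strictly proper composite representation if and only if $\ell$ is injective and $\ell(\mathcal V)$ is $\Delta^n$-smooth and $\Delta^n$-strictly convex. It then has no other proper composite representation.*

**Proof** Given a bijection $\psi$, the factorisation forces $\lambda=\ell\circ\psi$, and the minimisers of $q\mapsto p'\cdot\lambda(q)$ form the set $\psi^{-1}(A(p))$. Hence

$$\begin{aligned}\lambda\text{ is proper}&\iff\psi(p)\in A(p)\text{ for all }p,\\ \lambda\text{ is strictly proper}&\iff A(p)=\{\psi(p)\}\text{ for all }p.\end{aligned}\tag{1}$$

So a strictly proper representation exists if and only if the optimality relation is the graph of a bijection, that is, if and only if all the sets $N(v)$ and $A(p)$ are singletons.

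The condition on the $N(v)$ is smoothness. When it holds, the $A(p)$ cover $\mathcal V$, and each is a union of fibres of $\ell$. They are then all singletons if and only if $\ell$ is injective and all the $\ell(A(p))$ are singletons. In that case the first line of (1) leaves only one choice of $\psi$. ∎

Claim (S) holds with no injectivity condition once predictions with equal loss vectors are identified.

**Corollary 3** *The image $\ell(\mathcal V)$ is $\Delta^n$-smooth and $\Delta^n$-strictly convex if and only if $\ell=\lambda\circ\phi$ for a strictly proper $\lambda$ and a surjection $\phi\colon\mathcal V\to\Delta^n$.*

**Proof** Both conditions depend only on the image. For "if", apply Proposition 2 to $\lambda$. For "only if", apply it to the inclusion $\ell(\mathcal V)\hookrightarrow\mathbb R^n_+$ and take $\phi=\psi^{-1}\circ\ell$. ∎

### 3.2 Counterexamples to the Printed Statement

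**Example 4** Let $n=2$ and $s(t):=((1-t)^2,t^2)'$ for $t\in[0,1]$, so that

$$p'\cdot s(t)=(t-p_1)^2+p_1p_2 .$$

Each loss below is continuous on a compact connected set.

1. *Proper composite does not imply smooth.* The loss $\ell(q):=s(\min\{q_1,\tfrac12\})$ is proper, so the identity link represents it. But the vector $s(\tfrac12)$ is optimal for every $p$ with $p_1\ge\tfrac12$. (A constant loss on $\Delta^n$ is a counterexample for every $n$.)

2. *Smooth does not imply proper composite.* On the arc
$$\mathcal V:=\big([0,\tfrac12]\times\{0\}\big)\cup\big(\{\tfrac12\}\times[0,1]\big)\cup\big([\tfrac12,1]\times\{1\}\big)$$
let $\ell(t,u):=s(t)+(1-u,u)'$. Then
$$p'\cdot\ell(t,u)=(t-p_1)^2+u(1-2p_1)+p_1p_2+p_1 ,$$
so $(t,u)\in\mathcal V$ is optimal for $p$ exactly when $t=p_1$. Thus the image is smooth, and $\ell$ is injective.

   Suppose $\ell=\lambda\circ\phi$ with $\lambda$ proper and $\phi$ any map. Each $v$ is then optimal for $\phi(v)$, so $\phi(\tfrac12,0)=\phi(\tfrac12,1)$. This contradicts $\ell(\tfrac12,0)\ne\ell(\tfrac12,1)$. Allowing many-to-one inverse links therefore does not rescue (P).

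3. *Claim (S) needs injectivity.* The loss $\ell(v):=s(|v|)$ on $[-1,1]$ has the same image as the strictly proper loss $q\mapsto s(q_1)$. By Proposition 2 this image is smooth and strictly convex, yet $\ell$ has no strictly proper representation.

### 3.3 The Proper Case

By (1), the link of a proper composite representation is a perfect matching between probabilities and predictions optimal for them. The next result says when such a matching exists. Let $\mathfrak c$ denote the cardinality of the continuum.

**Proposition 5** *A loss $\ell$ has a proper composite representation if and only if the following hold:*

1. *$|\mathcal V|=\mathfrak c$, and none of the sets $A(p)$, $N(v)$ is empty;*
2. *$N(v)=N(w)=\{p\}$ implies $v=w$; and*
3. *for $p\ne q$, the set $A(p)\cap A(q)$ is empty or has cardinality $\mathfrak c$.*

Appendix A contains the proof. The link constructed there need not be continuous, since the definition asks only for a bijection.

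## 4. Implications: Continuity and Admissibility

If the proper loss is required to be continuous, there is a geometric criterion of the kind WVR sought. The two conditions exchange roles: strict convexity governs properness, and smoothness adds strictness.

**Proposition 6** *The set $\ell(\mathcal V)$ is the image of a continuous proper loss $\lambda$ if and only if it is compact and $\Delta^n$-strictly convex and no $N(v)$ is empty. No other proper loss then has this image, and $\lambda$ is strictly proper if and only if the image is also $\Delta^n$-smooth.*

**Proof** ($\Rightarrow$) The image is compact, and $\ell(v)=\lambda(p)$ implies $p\in N(v)$. For strict convexity, suppose $\lambda(q)$ minimises $x\mapsto p'\cdot x$ on the image. Perturb $p$ towards a vertex, as WVR do in their Appendix B.2: for $r=(1-t)p+te_i$ with $0<t<1$,

$$r'\cdot(\lambda(r)-\lambda(q))\le0\le p'\cdot(\lambda(r)-\lambda(q)).$$

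Hence $\lambda_i(r)\le\lambda_i(q)$. Letting $t\to0$ for each $i$ gives $\lambda(p)\le\lambda(q)$. It follows that $\lambda(p)$ minimises $x\mapsto q'\cdot x$, so we may exchange $p$ and $q$ and conclude that $\lambda(p)=\lambda(q)$.

($\Leftarrow$) The only possible choice of $\lambda(p)$ is the single element of $\ell(A(p))$. This defines a proper loss, whose image is $\ell(\mathcal V)$ because no $N(v)$ is empty. If $p^k\to p$, every limit point of $(\lambda(p^k))_k$ lies in the image and minimises $x\mapsto p'\cdot x$ there, so it equals $\lambda(p)$. By compactness, $\lambda$ is continuous.

Finally, as $\lambda(p)$ is the only optimal vector for $p$, strict properness and smoothness each say that $\lambda$ is injective. ∎

WVR use (P) to prove that predictions are admissible (their Proposition 24). The second part of the next result recovers this for continuous links.

**Corollary 7** *Let $\ell=\lambda\circ\psi^{-1}$ be a continuous proper composite loss.*

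1. *If $\mathcal V$ is compact and $\lambda$ is strictly proper, then $\psi$ is a homeomorphism.*
2. *If $\psi$ is continuous, then $\ell(w)\le\ell(v)$ implies $\ell(w)=\ell(v)$.*

**Proof** In the first case, Propositions 2 and 6 show that $\lambda$ and $\ell$ are continuous bijections from compact spaces onto $\ell(\mathcal V)$. Both are homeomorphisms, hence so is $\psi=\ell^{-1}\circ\lambda$.

In the second case $\lambda=\ell\circ\psi$ is continuous, so the image is strictly convex. Both $v$ and $w$ are optimal for $\psi^{-1}(v)$, so their loss vectors agree. ∎

## 5. Integral Representations and Extremal Losses

Let $\mathcal L_n$ be the cone of proper losses that are *fair*, meaning that $\lambda_i(e_i)=0$ for all $i$. A loss $\lambda\in\mathcal L_n$ is *extremal* if $\lambda=g+h$ with $g,h\in\mathcal L_n$ forces $g=t\lambda$ for some $t\ge0$. These equalities may be read everywhere or almost everywhere; our proof covers both readings. The following is Proposition 34 of WVR.

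**Proposition 8** *For $n\ge3$, every $\ell\in\mathcal L_n$ is the almost everywhere limit of a sequence of extremal elements of $\mathcal L_n$.*

We use the fact that a finite concave function on an open convex set is differentiable almost everywhere (Rockafellar, 1970, Theorem 25.5). We also use these basic properties of an $n$-dimensional polytope in $\mathbb R^n$ (Ziegler, 1995):

- A $k$-dimensional face lies in at least $n-k$ facets, and its normal cone has dimension $n-k$.
- The vertices are connected through edges, and the facets are connected through common $(n-2)$-dimensional faces.

**Lemma 9** *Let $n\ge3$ and $M>0$, and let $B$ be a nonempty finite subset of the interior of $T:=\operatorname{co}\{0,Me_1,\dots,Me_n\}$. Suppose no $n+1$ points of $X:=B\cup\{Me_1,\dots,Me_n\}$ lie in a hyperplane. For $p\in\Delta^n$, let $\lambda(p)$ be any vertex of $P:=\operatorname{co}X$ that minimises $x\mapsto p'\cdot x$. Then $\lambda$ is an extremal element of $\mathcal L_n$.*

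**Proof** The loss is proper by construction, and fair because $e_i'\cdot Me_j=0$ for $j\ne i$. The polytope $P$ is $n$-dimensional and its facets are simplices. For a vertex $x$, write $N(x)$ for the convex set of $p\in\Delta^n$ for which $x$ is optimal in $P$.

*Normals.* A facet other than $\operatorname{co}\{Me_1,\dots,Me_n\}$ contains a point of $B$. If $u'\cdot x\ge\beta$ is its defining inequality, the hyperplane $u'\cdot x=\beta$ therefore meets the interior of $T$. Some vertex of $T$ violates the inequality, and this vertex can only be $0$. Thus $Mu_i\ge\beta>0$ for all $i$.

Every vertex or edge of $P$ lies in at least two facets, so its inner normal cone meets $(0,\infty)^n$. Hence $N(x)$ has nonempty interior in $\Delta^n$ for each vertex $x$, and $N(x)\cap N(y)$ spans $(x-y)^\perp$ for each edge $[x,y]$.

*Summands.* Suppose $g,h\in\mathcal L_n$ and $\lambda=g+h$ on a set $D\subseteq\Delta^n$ of full measure. Ties between vertices occur on a null set, so $D_x:=\{p\in D:\lambda(p)=x\}$ is dense in $N(x)$ and spans $\mathbb R^n$. For $p,q\in D_x$, the inequalities

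$$q'\cdot g(p)\ge q'\cdot g(q),\qquad q'\cdot h(p)\ge q'\cdot h(q)$$

sum to an equality, so both are equalities. Thus $q'\cdot g(p)$ does not depend on $p\in D_x$, and $g$ takes a constant value $g_x$ on $D_x$. By properness and density,

$$q'\cdot g_x\le q'\cdot g(p)\qquad\text{for all }q\in N(x),\ p\in\Delta^n.\tag{2}$$

*Triangles.* For an edge $[x,y]$, (2) shows that $g_x-g_y$ is orthogonal to $N(x)\cap N(y)$. So $g_x-g_y=t_{xy}(x-y)$ for a scalar $t_{xy}$. Summing around three vertices $x,y,z$ of a facet gives

$$(t_{xy}-t_{zx})(x-y)+(t_{yz}-t_{zx})(y-z)=0,$$

so the three scalars agree. All edges of a facet therefore carry the same scalar. Adjacent facets share an edge because $n\ge3$, so all edges of $P$ carry one scalar $t$. Consequently $g_x=tx+c$ for a fixed vector $c$.

For the vertex $x=Me_j$ and $i\ne j$, taking $q=p=e_i$ in (2) gives $0\le(g_x)_i\le g_i(e_i)=0$. Hence $c=0$ and $g=t\lambda$ on $D$. Since $g\ge0$, we have $t\ge0$. ∎

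**Proof (Proposition 8)** Let $(y^j)_j$ be a dense sequence in $\ell(\Delta^n)$. For each $k$, put $M_k:=k+n+\max_{j\le k}\|y^j\|_1$. Starting from the points $M_ke_i$, add one point from each open cube $y^j+(0,1/k)^n$, $j\le k$, avoiding the finitely many hyperplanes spanned by earlier points. The resulting set $X_k$ satisfies the hypotheses of Lemma 9 and yields an extremal loss $\lambda^k$.

Extend the Bayes risks to $q\in(0,\infty)^n$ by their defining formula. Since $M_kq_i\to\infty$,

$$\underline L^k(q):=\min_{x\in X_k}q'\cdot x\ \longrightarrow\ \inf_j q'\cdot y^j=\underline L(q).$$

The function $\underline L$ is concave and positively homogeneous, so it is differentiable at almost every $p$ in the relative interior of $\Delta^n$. Fix such a $p$ and let $0<\varepsilon<p_i$. We have $\underline L^k(q)\le q'\cdot\lambda^k(p)$, with equality at $q=p$, and therefore

$$\frac{\underline L^k(p+\varepsilon e_i)-\underline L^k(p)}{\varepsilon}\le\lambda^k_i(p)\le\frac{\underline L^k(p)-\underline L^k(p-\varepsilon e_i)}{\varepsilon}.$$

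The same inequalities hold for $\underline L$ and $\ell$. Letting $k\to\infty$ and then $\varepsilon\to0$ gives $\lambda^k_i(p)\to\partial_i\underline L(p)=\ell_i(p)$. ∎

## 6. Conclusions

The existence of a proper composite representation can be read from the optimality relation. We have shown the following.

- A loss is strictly proper composite exactly when this relation is a bijection. This gives the valid part of WVR's theorem, with uniqueness and without continuity (Proposition 2).
- Smoothness is neither necessary nor sufficient for a proper composite representation (Example 4). Proposition 5 gives the exact criterion, and Proposition 6 describes the images of continuous proper losses.
- For $n\ge3$, polytopes in general position directly supply a dense family of extremal proper losses (Proposition 8).

We have not characterised when a non-injective loss admits a continuous link. That depends on the topology of its fibres as well as on its image.

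## Appendix A. Deferred Proof of Proposition 5

If two functions have a common minimiser, a combination of them with positive weights is minimised exactly at their common minimisers. Hence, for $r$ in the open segment between distinct $p$ and $q$,

$$A(p)\cap A(q)\ne\varnothing\ \Longrightarrow\ A(r)=A(p)\cap A(q).\tag{3}$$

This is the usual argument for convexity of level sets in elicitation (see Lambert et al., 2008).

($\Rightarrow$) By (1), the link is a bijection with $\psi(p)\in A(p)$ and $\psi^{-1}(v)\in N(v)$. This gives conditions 1 and 2. If $A(p)\cap A(q)$ is nonempty, (3) shows that $\psi$ maps the open segment injectively into it. This gives condition 3.

($\Leftarrow$) Form the bipartite graph on disjoint copies of $\Delta^n$ and $\mathcal V$ whose edges are the optimal pairs. By (1), it suffices to find a perfect matching. Whenever $N(v)=\{p\}$, match $v$ with $p$. These pairs are disjoint by condition 2, and we delete them. Every remaining vertex has $\mathfrak c$ remaining neighbours:

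- A remaining $v$ is optimal for two distinct points $p,q$, and hence for every $r$ strictly between them. No such $r$ was deleted, since by (3) every member of $A(r)$ is optimal for both $p$ and $q$.
- A remaining $p$ has an optimal prediction, which must also be optimal for some $q\ne p$. By condition 3, $A(p)\cap A(q)$ has $\mathfrak c$ members, and none of them was deleted.

The standard transfinite greedy construction completes the matching. At most $\mathfrak c$ vertices remain, so we can well-order them so that each has fewer than $\mathfrak c$ predecessors. Visit them in order, matching each still unmatched vertex to an unmatched neighbour. Such a neighbour exists because fewer than $\mathfrak c$ of the remaining vertices have been used at any stage. ∎
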